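\documentclass[conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{\LARGE \bf Distributed Resource Reallocation Can Move Exponentially Too Much Resource Under Every Uniformly Fair Update Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a feasible method for distributed resource allocation runs on a physical system, each iteration moves real resource. We study the accumulated movement for the distributed resource reallocation algorithm (DRRA) of Wu, Magn\'{u}sson and Johansson. An update rule is uniformly fair if, in every time window of a fixed length, each node is selected with probability bounded below. For any such constants and any even $n\ge6$, we construct a single-resource problem with smooth, strictly convex costs on an $n$-node tree. On this problem, for small barrier parameters and with high probability, every rule with those constants moves $2^{n/2-3}$ times the necessary amount before it halves the distance to the optimum. Conversely, with one resource and strictly convex barrier-augmented costs, the factor never exceeds $2^n-2$, and suitably chosen updates approach $2^n-4$. With two resources, the movement can be infinite on six nodes.
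\end{abstract}

\section{Introduction}

This paper asks how much resource a feasible method moves on its way to an optimal allocation. The distributed resource reallocation algorithm (DRRA) of \cite{Wu21} lets selected nodes redistribute the resource in their neighborhoods optimally, with local constraints replaced by barrier functions. All its iterates are feasible and can be applied as they are computed. Applying them has a price, since generators must be ramped or water must be pumped. The analysis in \cite{Wu21} shows that the objective value converges, and later feasible methods come with convergence rates \cite{Wu22,Liu24,WuZhu25}. It is natural to hope for a further guarantee, namely that the total movement is comparable to the initial distance from the optimum.

The closest results that we know of concern other dynamics. For gradient flow and gradient descent on smooth convex functions in dimension $d$, the path length is at most $2^{O(d\log d)}$ times the initial distance \cite{Manselli91,Gupta21}, and \cite{Gupta21} gives an $\Omega(\sqrt d)$ lower bound. For averaging systems, \cite{Chazelle11,Chazelle18} prove exponential upper and lower bounds on the total movement. The upper bounds need averaging weights that are bounded away from zero, which DRRA does not provide, and the lower bounds let an adversary choose who interacts. The bound of \cite{Ieong05} on improving moves of indivisible units is quadratic in the number of units, so it says nothing about a divisible resource. A polynomial lower bound on the load moved between identical nodes appears in \cite{Feuilloley15}. Finally, \cite{Bolte22} shows that exact alternating minimization of a smooth convex function can fail to converge.

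A bad sequence of interactions can often be avoided by randomization. Our main result is that this remedy fails for DRRA: \emph{for given fairness constants, one single-resource problem forces exponential movement under every uniformly fair update rule}, with high probability and for all small barrier parameters. The rule may be the voting rule of \cite{Wu21}, round robin, or an adaptive rule that knows all the costs. The proof stores a wasteful schedule in the time-invariant cost functions, which are very ill-conditioned as a result. For strictly convex barrier-augmented costs, we also show that exponential growth is the worst possible with one resource, and that no bound exists with two.

The paper is organized as follows. Section \ref{sec:problem} states the problem and rewrites the updates in terms of response functions. Section \ref{sec:construction} describes the construction, Section \ref{sec:analysis} analyses it, and Section \ref{sec:conclusion} concludes.

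\subsection*{Notation}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $t^+=\max\{t,0\}$, and $e_i$ is the $i$th unit vector. For $x\in\R^n$ and a set $S$ of indices, $x(S)=\sum_{i\in S}x_i$. An interval whose left end exceeds its right end is empty.

\section{Problem Formulation and Transformation}\label{sec:problem}

This section recalls DRRA, defines the quantity that we study, and gives a convenient form of the updates for one resource.

\subsection{Problem Formulation}

The $n$ nodes of a connected undirected graph with node set $\V$ share $m$ resources and want to solve
\begin{equation}\label{eq:prob}
\begin{split}
\underset{x_i\in\R^m,~i\in\V}{\operatorname{minimize}}~&\sum_{i\in\V}f_i(x_i)\\
\operatorname{subject~to}~&\sum_{i\in\V}x_i=b,\quad x_i\in\mathcal{X}_i~~\forall i\in\V,
\end{split}
\end{equation}
where $\mathcal{X}_i$ is given by finitely many inequalities $g_i^j\le0$. This is the problem of \cite{Wu21} with equality coupling and identity coupling matrices, and it includes both applications considered there. DRRA works with the costs
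\[
F_i=f_i+c\sum_jB_i^j,\qquad c>0,
\]
on the set $\tilde{\mathcal{X}}_i$ where all $g_i^j<0$. Each barrier $B_i^j$ is convex and $C^2$ on $\tilde{\mathcal{X}}_i$ and tends to $+\infty$ as $g_i^j\uparrow0$. The logarithmic barrier is $B_i^j=-\log(-g_i^j)$.

\begin{assumption}\label{asm:prob}
The data satisfy the following.
\begin{enumerate}[(a)]
\item Each $g_i^j$ is convex and $C^2$, and each $f_i$ is convex and $C^2$ on $\mathcal{X}_i$.
\item The feasible set of \eqref{eq:prob} is compact and contains the initial point $x^0$, with $x_i^0\in\tilde{\mathcal{X}}_i$ for all $i$.
\item Each $F_i$ is strictly convex.
\end{enumerate}
\end{assumption}

Conditions (a)--(b) come from \cite{Wu21}. Condition (c) excludes movement caused by arbitrary tie-breaking. It holds automatically for box constraints, written as affine inequalities, with the logarithmic barrier. We write $x^\star$ for the minimizer of $\sum_iF_i(x_i)$ subject to $\sum_ix_i=b$. This minimizer and those of the subproblems below exist by \cite[Lemma 5]{Wu21} and are unique by (c).

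\subsection{DRRA and Its Movement}

In iteration $k$, an \emph{update rule} picks a set $U_k$ of nodes whose closed neighborhoods are pairwise disjoint. For each of these neighborhoods $S$, DRRA replaces $(x_i^k)_{i\in S}$ by the solution of
\begin{equation}\label{eq:sub}
\operatorname{minimize}~\sum_{i\in S}F_i(x_i)~~\operatorname{subject~to}~\sum_{i\in S}(x_i-x_i^k)=0.
\end{equation}
We also let the rule \emph{damp} an update, that is, move only a fraction $\gamma\in(0,1]$ of the way to this solution. The rule may depend on the problem data, on the past, and on random choices.

\begin{assumption}[Uniform fairness]\label{asm:fair}
There are an integer $\tau\ge1$ and constants $\tilde p,\tilde\gamma\in(0,1]$ with the following properties. For every $i$ and $k$, conditionally on the history before iteration $k$, node $i$ belongs to $U_k\cup\dots\cup U_{k+\tau-1}$ with probability at least $\tilde p$. All damping factors are at least $\tilde\gamma$.
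\end{assumption}

The rules analysed in \cite{Wu21} have $\tau=\tilde\gamma=1$, and the voting rule proposed there has $\tilde p=1/n$. Round robin has $\tau=n$ and $\tilde p=1$.

The \emph{movement} in the first $K\le\infty$ iterations is
\[
L_K=\sum_{0\le k<K}\|x^{k+1}-x^k\|.
\]
We compare it with $\|x^0-x^\star\|$, the least movement with which $x^\star$ can be reached.

\subsection{Transformation to Response Functions}

Let $m=1$. The solution of \eqref{eq:sub} gives all nodes of $S$ the same marginal cost, or \emph{price}, $\theta$. Node $i$ then holds $(F_i')^{-1}(\theta)$. It is easier to design these inverses than the costs.

A \emph{response system} is a family $R=(R_i)_{i\in\V}$ of continuous non-decreasing functions $\R\to\R$. Put $R_S=\sum_{i\in S}R_i$. If $R_S(\theta)=x(S)$ for some $\theta$, we define $T_Sx$ by replacing $x_i$ with $R_i(\theta)$ for all $i\in S$. By monotonicity, the result does not depend on the choice of $\theta$. An \emph{update on $S$} is a step
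\[
x\mapsto(1-\gamma)x+\gamma T_Sx,\qquad\gamma\in(0,1].
\]
When $R_i=(F_i')^{-1}$, an iteration of DRRA consists of at most $n$ updates on disjoint sets. Performing them one at a time changes neither the result nor the movement.

\section{Construction}\label{sec:construction}

This section describes the network, a class of schedules called plans, and the response system that stores a plan.

\subsection{Construction Idea: Tanks and Valves}

Let $n=2q+4$ with $q\ge1$. The tree $\mathcal{T}_n$ has a center $a$, a leaf $0$ adjacent to $a$, and $q+1$ \emph{legs}. Leg $i\in\{1,\dots,q+1\}$ is the path $a$, $v_i$, $i$. The closed neighborhoods are
\begin{equation}\label{eq:nbhd}
\{a,0\},\quad\{a,0,v_1,\dots,v_{q+1}\},\quad\{a,v_i,i\},\quad\{v_i,i\}.
\end{equation}
We use the familiar picture of connected water tanks (see, e.g., \cite{Haggstrom19}). The leaves $0,\dots,q+1$ are \emph{tanks} of widths $w_i>0$, and the \emph{height} of tank $i$ is $x_i/w_i$. Each set in \eqref{eq:nbhd} contains exactly one tank.

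The center stores nothing. Node $v_i$ can store a few tiny amounts, each at a prescribed height, and we call each of these stores a \emph{valve}. Suppose that a valve of leg $i$ lies strictly between the heights of tanks $0$ and $i$. The updates then repeatedly fill it from the higher tank and empty it into the lower one, at a rate governed by its size. Valves of very different sizes therefore act one after another under any uniformly fair rule.

The difficulty is that a valve cannot be closed after use. Tanks have to pass through the same heights many times, and they meet all the earlier, much faster valves when they do. The next definition keeps these valves under control.

\subsection{Stages and Plans}\label{ssec:plans}

A \emph{configuration} consists of heights $\lambda_0,\dots,\lambda_{q+1}$ and, for every leg $i$, a finite set $H_i\subset\R$ of valve heights. Leg $i$ is \emph{clear} for a set $I\subset\R$ if the convex hull of $I\cup\{\lambda_i\}$ contains no point of $H_i$ other than $\lambda_i$.

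Let $0\le j<s\le q+1$, and let $\beta$ satisfy $\beta>\lambda_0$ and $\beta\ge\lambda_i$ for all $i\le j$. Put
\[
\Delta=\sum_{i=0}^jw_i(\beta-\lambda_i),\quad
\bar\lambda=\lambda_0+\frac{\Delta}{w_0},\quad
\beta'=\lambda_s-\frac{\Delta}{w_s}.
\]
Thus $\bar\lambda\ge\beta$ is the height that tank $0$ would reach if it received all of $\Delta$. The \emph{upward stage} $(j,\beta,s)$ is allowed if
\begin{enumerate}
\item[(S1)] $\beta'>\bar\lambda$, and every leg $i>j$ is clear for $[\lambda_0,\bar\lambda]$;
\item[(S2)] every leg $i\le j$ is clear for $\{\lambda_0\}$ and has no valve in $(\beta,\bar\lambda]$.
\end{enumerate}
The stage raises tanks $0,\dots,j$ to $\beta$ and lowers tank $s$ to $\beta'$. It installs a valve at $\beta$ on each of the legs $1,\dots,j$ and a valve at $\beta'$ on leg $s$. \emph{Downward stages} are the mirror images, obtained by reversing the sign of all heights.

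A \emph{plan} is a finite sequence of allowed stages. We write $X^r\in\R^n$ for the allocation after stage $r$, with entry $w_i\lambda_i$ at tank $i$ and $0$ at all other nodes. All $X^r$ have the same sum.

\subsection{Storing a Plan in the Responses}\label{ssec:encoding}

Consider a plan with $P$ stages that starts without valves. Choose a continuous non-decreasing surjection $\pi:\R\to\R$ such that $\pi^{-1}(h)$ has positive length for every valve height $h$ of the plan. This map converts prices into heights. Let $\chi_h$ be continuous and non-decreasing, equal to $0$ to the left of $\pi^{-1}(h)$ and to $1$ to its right. Give every valve installed in stage $r$ a size $\eta_r>0$, and set
\begin{equation}\label{eq:ideal}
R_a=0,\quad R_i=w_i\pi~\text{ for tanks},\quad R_{v_i}=\sum_{(r,h)}\eta_r\chi_h,
\end{equation}
where the sum is over the pairs such that stage $r$ installs a valve at $h$ on leg $i$. We write $R^{(r)}$ for the system that keeps only the valves of stages $1,\dots,r$. In all these systems, $R_S$ maps onto $\R$ whenever $S$ contains a tank.

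\section{Movement Analysis}\label{sec:analysis}

This section states the results and proves the lower bound.

\subsection{Main Results}

A \emph{dispatch instance} is an instance of \eqref{eq:prob} with $m=1$, $C^\infty$ costs with $f_i''>0$, local constraints $-M\le x_i\le M$, and a feasible initial point $x^0\in(-M,M)^n$. It satisfies Assumption \ref{asm:prob} for all barriers and all $c>0$.

\begin{theorem}\label{thm:main}
Let $n\ge6$ be even, and fix $\tau,\tilde p,\tilde\gamma$ and $\epsilon>0$. There are a dispatch instance on $\mathcal{T}_n$ and an integer $K$ with the following property. For any choice of barriers and all sufficiently small $c>0$, we have $x^0\ne x^\star$, and every update rule that satisfies Assumption \ref{asm:fair} with these constants gives, with probability at least $1-\epsilon$,
\begin{align*}
L_K&\ge2^{n/2-3}\|x^0-x^\star\|,\\
\|x^K-x^\star\|&>\tfrac12\|x^0-x^\star\|.
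\end{align*}
\end{theorem}
\begin{proof}
See Section \ref{ssec:proofmain}.
\end{proof}

The distance $\|x^k-x^\star\|$ is non-increasing by Lemma \ref{lem:stable}(i) below, so all this movement occurs before the distance is halved. The network does not make it necessary. Since $\mathcal{T}_n$ has diameter $4$, sending small packets along its edges reaches $x^\star$ through feasible points with movement at most $4\|x^0-x^\star\|$.

The next theorem shows that the growth rate $2^{\Theta(n)}$ is correct.

\begin{theorem}\label{thm:upper}
Let $m=1$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{asm:prob}, on every graph and for every update rule, $L_\infty\le(2^n-2)\|x^0-x^\star\|$.
\item For $n\ge4$ and $\epsilon>0$, there are a dispatch instance on the $n$-node star and a sequence of $K<\infty$ undamped iterations such that, for any barriers and all sufficiently small $c$, we have $x^0\ne x^\star$ and $L_K\ge(2^n-4-\epsilon)\|x^0-x^\star\|$.
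\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Part (i) has no analogue for several resources.

\begin{theorem}\label{thm:two}
There is an instance with $m=2$, $n=6$ and polynomial data such that, with the logarithmic barrier and any $c>0$, Assumption \ref{asm:prob} holds and undamped DRRA has $L_\infty=\infty$ whenever every node is selected infinitely often.
\end{theorem}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:proofmain}

The proof uses four lemmas. The first lets us pass between nearby response systems, and from a response system to actual costs. Its part (i) is an instance of the relation between monotone and nonexpansive maps in \cite{Crandall80}.

\begin{lemma}\label{lem:stable}
Let $R$ be a response system and $x\in\R^n$.
\begin{enumerate}[(i)]
\item Every update preserves the sum and the componentwise order, and is nonexpansive in $\|\cdot\|$.
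\item There is $\Lambda>0$ with the following property. Let $\tilde R$ be a response system with $|\tilde R_i-R_i|\le\zeta$ on $[-\Lambda,\Lambda]$ for all $i$, and let $2nN\zeta\le1$. Apply the same $N$ updates to $x$ in both systems, on sets $S$ for which $R_S$ is onto. Then all these updates are defined, and the results are within distance $2nN\zeta$.
\item For all $\Lambda,\zeta>0$ there is a dispatch instance with $x^0=x$ such that, for any barriers and all sufficiently small $c$, $|(F_i')^{-1}-R_i|\le\zeta$ on $[-\Lambda,\Lambda]$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:stable}.
\end{proof}

The second lemma gives Theorem \ref{thm:upper}(i). It also makes the duration of a stage uniform over update rules.

\begin{lemma}\label{lem:length}
Let $R$ be a response system, and let $\bar x=(R_i(\bar\theta))_{i\in\V}$ have the same sum as $x$. Every sequence of updates starting at $x$ has movement at most $(2^n-2)\|x-\bar x\|$.
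\end{lemma}
\begin{proof}
See Appendix \ref{app:length}.
\end{proof}

The third lemma provides the wasteful plan. Its nested recursion is in the spirit of the lower bounds in \cite{Chazelle11,Chazelle18}. The essential addition is that it assumes nothing about the valves already present on legs $1,\dots,j$, so it can be applied any number of times. Define
\[
W_j=\sum_{i=0}^jw_i,\qquad G_j=\prod_{i=1}^j\Big(1+\frac{w_i}{W_i}\Big).
\]

\begin{lemma}\label{lem:sweep}
Consider a configuration with $\lambda_0=\dots=\lambda_j=\alpha$, and let $\beta>\alpha$ and $s>j$. Suppose that every leg $i>j$ is clear for $[\alpha,\beta]$ and that $\beta':=\lambda_s-W_j(\beta-\alpha)/w_s>\beta$. Then for every $\vartheta\in(0,1)$ there is a plan, called a \emph{sweep with partner $s$}, such that
\begin{enumerate}[(i)]
\item tanks $0,\dots,j$ stay in $[\alpha,\beta]$ and end at $\beta$, tank $s$ descends to $\beta'$, and no other tank moves;
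\item valves are installed only in $[\alpha,\beta]$ on legs $1,\dots,j$ and in $[\beta',\lambda_s]$ on leg $s$;
\item $\sum_r|X_0^r-X_0^{r-1}|\ge\vartheta G_jW_j|\beta-\alpha|$.
\end{enumerate}
The mirror statement holds for $\beta<\alpha$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:sweep}.
\end{proof}

The last lemma shows that $R^{(r)}$ carries out stage $r$. An \emph{epoch} is a block of consecutive updates that includes an update on every set in \eqref{eq:nbhd}.

\begin{lemma}\label{lem:stage}
Suppose that the sizes of all valves in $R^{(r)}$ add up to at most $\eta$. There are a point $\hat x$ with $\|\hat x-X^{r-1}\|\le\eta$ and an integer $N_r$ with the following property. In the system $R^{(r)}$, every finite sequence of updates on the sets \eqref{eq:nbhd} that has damping factors at least $\tilde\gamma$ and contains $N_r$ disjoint epochs takes $\hat x$ to within distance $3\eta$ of $X^r$.
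\end{lemma}
\begin{proof}
See Appendix \ref{app:stage}.
\end{proof}

We now prove the theorem in four steps.

\emph{Step 1: the plan.} Choose $w_0,\dots,w_q$ increasing so quickly that $G_q>\frac78\,2^q$, and put $w_{q+1}=W:=W_q$. Start without valves, with tanks $0,\dots,q$ at height $0$ and tank $q+1$ at height $6$. Lemma \ref{lem:sweep} with $j=q$, $\beta=1$ and $s=q+1$ gives a plan with $P$ stages and
\begin{equation}\label{eq:hub}
\sum_{r=1}^P|X_0^r-X_0^{r-1}|\ge\tfrac78\,2^qW.
\end{equation}
Let $X^\star$ have all tanks at height $3$ and all other nodes empty. Then
\begin{equation}\label{eq:dist}
\|X^0-X^\star\|=6W,\qquad\|X^P-X^\star\|=4W.
\end{equation}

\emph{Step 2: the valve sizes.} Fix $\eta\in(0,1]$. We choose sizes and durations in the order $\eta_1,K_1,\eta_2,K_2,\dots$. Take $\eta_r>0$ with
\begin{equation}\label{eq:sizes}
\eta_r\le\frac{\eta}{nP},\qquad\eta_r\le\frac{\eta}{2n^2PK_{r'}}\quad\forall r'<r.
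\end{equation}
The first condition keeps the total size of all valves below $\eta$. Lemma \ref{lem:stage} then gives a number $N_r$ that does not depend on the later sizes. Put $K_r=N_rt\tau$, where $t$ is so large that $nN_r(1-\tilde p)^t\le\epsilon/P$.

Let $k_r=K_1+\dots+K_r$, $k_0=0$ and $K=k_P$. Under Assumption \ref{asm:fair}, a given block of $t\tau$ iterations misses a given node with probability at most $(1-\tilde p)^t$. Hence, with probability at least $1-\epsilon$, the iterations $k_{r-1},\dots,k_r-1$ contain $N_r$ disjoint epochs for every $r$. This holds whatever instance the rule is run on. The rest of the proof applies to every sequence of update sets and damping factors with this property.

\emph{Step 3: tracking the plan.} Let $y^k$ be the iterates of this sequence in the system \eqref{eq:ideal}, starting from $X^0$. Consider the iterations $k_{r-1},\dots,k_r-1$, which contain at most $nK_r$ updates. By Lemma \ref{lem:stable}(i), starting them from $\hat x$ instead of $y^{k_{r-1}}$ changes their result by at most $\|y^{k_{r-1}}-X^{r-1}\|+\eta$. By \eqref{eq:sizes}, $|R_i-R_i^{(r)}|\le\eta/(2n^2K_r)$ for all $i\in\V$, so by Lemma \ref{lem:stable}(ii), replacing $R$ with $R^{(r)}$ changes the result by at most a further $\eta$. Lemma \ref{lem:stage} now gives
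\[
\|y^{k_r}-X^r\|\le\|y^{k_{r-1}}-X^{r-1}\|+5\eta.
\]

Next, apply Lemma \ref{lem:stable}(ii)--(iii) to $R$ and $X^0$ with $\zeta=\eta/(2n^2K)$. This yields a dispatch instance that does not depend on the update sequence. For small $c$, its DRRA iterates satisfy $\|x^k-y^k\|\le\eta$ for $k\le K$, so
\begin{equation}\label{eq:track}
\|x^{k_r}-X^r\|\le(5P+1)\eta,\qquad r=0,\dots,P.
\end{equation}
The optimum $x^\star$ is the result of one undamped update on $\V$. It is therefore within $\eta$ of $T_\V X^0$, computed in \eqref{eq:ideal}. In that point all tanks have the same height and the other nodes hold at most $\eta$ in total. Thus $\|x^\star-X^\star\|\le3\eta$.

\emph{Step 4: the movement.} Each update preserves the sum and involves only one tank. Hence $L_K$ is at least twice the movement of the tanks. Also, $\|X^r-X^{r-1}\|\ge2|X_0^r-X_0^{r-1}|$ because the two points have equal sums. By \eqref{eq:track} and \eqref{eq:hub},
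\begin{align*}
L_K&\ge2\sum_{r=1}^P\|X^r-X^{r-1}\|-4P(5P+1)\eta\\
&\ge\tfrac72\,2^qW-4P(5P+1)\eta.
\end{align*}
By \eqref{eq:dist}, $\|x^0-x^\star\|$ is within $3\eta$ of $6W$, and $\|x^K-x^\star\|\ge4W-(5P+4)\eta$. The numbers $P$ and $W$ do not depend on $\eta$, and $\frac7{12}2^q>2^{q-1}=2^{n/2-3}$. A sufficiently small $\eta$ therefore proves Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

For one resource and strictly convex barrier-augmented costs, the convergence guarantee of DRRA can be strengthened to a bound on the total movement that is independent of the costs and the barrier. The bound must be exponential in the number of nodes under every uniformly fair rule, and it fails for two resources.

The lower bound is a worst-case statement. Its costs are very ill-conditioned, and we have not estimated the horizon $K$. It does not cover rules without uniform fairness, such as purely greedy selection, or methods that minimize quadratic surrogates, such as \cite{Wu22}. For the voting rule, the exact base of the exponential lies between $\sqrt2$ and $2$ and remains open.

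\appendix

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

\subsubsection{Proof of (i)}
The entries $(T_Sx)_i$, $i\in S$, are non-decreasing functions of $x(S)$ and add up to $x(S)$. So $T_S$ preserves sum and order, and
\[
\sum_{i\in S}|(T_Sx)_i-(T_Sx')_i|=|x(S)-x'(S)|\le\sum_{i\in S}|x_i-x_i'|.
\]
All three properties pass to convex combinations with the identity.

\subsubsection{Proof of (ii)}
The point $(R_i(0))_{i\in\V}$ is fixed by all updates. By (i), all trajectories of $R$ from $x$ stay in one ball. Choose $\Lambda$ such that
\[
R_S(-\Lambda)+1\le x'(S)\le R_S(\Lambda)-1
\]
for all $x'$ within distance $1$ of this ball and all $S$ for which $R_S$ is onto. Since $n\zeta\le1$, the point $\tilde T_Sx'$ is defined for such $x'$, with a price $\theta\in[-\Lambda,\Lambda]$.

Let $x''$ equal $R_i(\theta)$ on $S$ and $x'$ elsewhere. Then $\|\tilde T_Sx'-x''\|\le n\zeta$. The map $T_S$ fixes $x''$ and sends $\tilde T_Sx'$ to $T_Sx'$, so $\|T_Sx'-x''\|\le n\zeta$ as well. Thus $\|\tilde T_Sx'-T_Sx'\|\le2n\zeta$. Together with (i), this shows by induction that each update increases the distance between the two trajectories by at most $2n\zeta$. The distance stays at most $1$, as the induction requires.

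\subsubsection{Proof of (iii)}
Mollify $R_i$ and add a small increasing linear function. This gives a $C^\infty$ bijection $\hat R_i$ of $\R$ with positive derivative that is within $\zeta/2$ of $R_i$ on $[-\Lambda,\Lambda]$. Let $f_i'=\hat R_i^{-1}$ and $b=x(\V)$, and let $M$ exceed all $|x_i|$ and all $|\hat R_i(\pm\Lambda)|+\zeta$.

Each $F_i$ is strictly convex and tends to $+\infty$ at $\pm M$, so $F_i'$ is an increasing bijection from $(-M,M)$ to $\R$. As $c\to0$, $F_i'\to f_i'$ uniformly on compact subsets of $(-M,M)$. Since $f_i''>0$, it follows that $(F_i')^{-1}\to\hat R_i$ uniformly on $[-\Lambda,\Lambda]$.

\subsection{Proof of Lemma \ref{lem:length}}\label{app:length}

In this proof, $x^0=x,x^1,\dots$ are the points after the individual updates, and $\theta_k$ is the price of the update applied to $x^k$. Every $x_i^{k+1}$ lies between $x_i^k$ and $R_i(\theta_k)$. We use a version of the classical majorization functionals \cite{Marshall11},
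\[
E_\theta(x)=\sum_{i\in\V}(x_i-R_i(\theta))^+.
\]
For every $\theta$, $E_\theta(x^{k+1})\le E_\theta(x^k)$. Indeed, if $\theta\ge\theta_k$, no term increases. If $\theta<\theta_k$, no term of $\sum_i(R_i(\theta)-x_i)^+$ increases, and this sum differs from $E_\theta(x)$ by the constant $R_\V(\theta)-x(\V)$. Moreover, for all $S$, $\theta$ and $l$,
\begin{equation}\label{eq:top}
x^l(S)\le R_S(\theta)+E_\theta(x^l).
\end{equation}

Let $S_k=\{i\in\V:x_i^k>R_i(\theta_k)\}$. In step $k$, the entries in $S_k$ do not increase and the others do not decrease. The movement of the step is therefore twice the length of
\[
I_k=[x^{k+1}(S_k),\,x^k(S_k)].
\]
It is zero if $S_k$ is $\emptyset$ or $\V$.

Fix one of the other $2^n-2$ sets $S$, and let $S_k=S$. Then \eqref{eq:top} is an equality for $\theta=\theta_k$ and $l=k+1$. Since $E_{\theta_k}(x^l)$ is non-increasing in $l$, we get $x^l(S)\le x^{k+1}(S)$ for all $l>k$. So the intervals $I_k$ with $S_k=S$ have disjoint interiors.

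All of them lie in $[\bar x(S),\bar x(S)+\frac12\|x-\bar x\|]$. The upper end follows from \eqref{eq:top} with $\theta=\bar\theta$, because $E_{\bar\theta}(x)=\frac12\|x-\bar x\|$. For the lower end, if $\theta_k\ge\bar\theta$ then $x_i^{k+1}\ge\bar x_i$ on $S$, and otherwise $x_i^{k+1}\le\bar x_i$ outside $S$. The steps with $S_k=S$ thus have movement at most $\|x-\bar x\|$ in total. Summing over $S$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

We prove both directions together by induction on $j$, and write out the upward one. For $j=0$, the single stage $(0,\beta,s)$ has $\bar\lambda=\beta$. It is allowed and satisfies (i)--(iii).

Let $j\ge1$. Cut $[\alpha,\beta]$ at the points of $H_j$ and treat the pieces from the bottom up. By (i)--(ii), a sweep over one piece preserves the hypotheses for the next and installs no valve of leg $j$ in the interior of a later piece. Since (iii) is additive, we may assume that $H_j\cap(\alpha,\beta)=\emptyset$.

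The valve sets are finite. Hence there is $\sigma>0$ such that $\beta'>\beta+\sigma$, all legs $i>j$ are clear for $[\alpha,\beta+\sigma]$, and no leg $i\le j$ has a valve in $(\beta,\beta+\sigma]$. Put $\rho=w_j/W_{j-1}$ and fix $\vartheta'\in(\vartheta,1)$. For small $\delta>0$, let $N$ be the largest integer with $(N+\rho+1)\delta<\beta-\alpha$. Write $C$ for the tanks $0,\dots,j-1$. The plan is as follows, where sweeps of $C$ come from the induction hypothesis with $\vartheta'$.
\begin{enumerate}
\item Sweep $C$ from $\alpha$ to $\alpha+\delta$ with partner $s$.
\item For $t=1,\dots,N$, sweep $C$ up from $\alpha+t\delta$ to $\alpha+(t+\rho+1)\delta$ with partner $s$, and then down to $\alpha+(t+1)\delta$ with partner $j$. The second sweep raises tank $j$ from $\alpha+(t-1)\delta$ to $\alpha+t\delta$.
\item Finish with the stage $(j,\beta,s)$.
\end{enumerate}

We first check the hypotheses of the sweeps of $C$. During 1) and 2), tanks $0,\dots,j$ stay in $[\alpha,\beta)$, so tank $s$ stays above $\beta'$ by conservation. All new valves of leg $s$ are at or above its current height. Hence every leg $i>j$ remains clear for $[\alpha,\beta+\sigma]$. Tank $j$ is never above $C$, and all its valves in $[\alpha,\beta)$ are at or below its current height. Hence leg $j$ is clear for the range of each sweep. Finally, each downward sweep ends with tank $j$ strictly below $C$.

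We next check the final stage. Before it, $C$ is at $\alpha+(N+1)\delta<\beta$ and tank $j$ is at $\alpha+N\delta\ge\beta-(\rho+2)\delta$. So $\Delta\le W_j(\rho+2)\delta$. Since $\sigma$ was chosen before $\delta$, we have $\bar\lambda\le\beta+\sigma$ for small $\delta$. Tank $s$ ends at $\beta'>\beta+\sigma$, so (S1) holds. Legs $i<j$ are clear for $\{\lambda_0\}$ because $\lambda_i=\lambda_0$, and leg $j$ is clear as above. No valve above $\beta$ has been installed on legs $1,\dots,j$, so (S2) holds.

Properties (i)--(ii) follow from the construction. By step 2), the sum in (iii) is at least
\[
\vartheta'G_{j-1}W_{j-1}(2\rho+1)N\delta=\vartheta'G_jW_jN\delta,
\]
where we used $W_{j-1}(2\rho+1)=W_j+w_j$. As $N\delta\to\beta-\alpha$ when $\delta\to0$, (iii) holds for small $\delta$.

\subsection{Proof of Lemma \ref{lem:stage}}\label{app:stage}

We treat an upward stage $(j,\beta,s)$. For a downward stage, reverse the signs of prices and heights and replace the content of each $v_i$ by its unused capacity. This preserves the form of \eqref{eq:ideal}. It also preserves the estimates below, which use only that the contents of the nodes $v_i$ are non-negative and total at most $\eta$.

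\subsubsection{An invariant set}
Let $\lambda_i$ be the heights before the stage. For $i\ge1$, let $[\ell_i,u_i]$ be the interval between the heights of tank $i$ before and after the stage. It equals $[\lambda_i,\beta]$ for $i\le j$, $[\beta',\lambda_s]$ for $i=s$, and $\{\lambda_i\}$ otherwise. By (S1)--(S2), leg $i$ has no valve, old or new, in
\begin{equation}\label{eq:free}
(\ell_i,\lambda_0]\cup(\lambda_0,\ell_i)\cup(u_i,\bar\lambda].
\end{equation}
Let $\underline z_i$ and $\bar z_i$ be the total sizes of the valves of leg $i$ at heights at most $\lambda_0$ and at most $u_i$, respectively. By \eqref{eq:free}, $\underline z_i\le\bar z_i$. Let $\hat x$ equal $X^{r-1}$, except that $\hat x_{v_i}=\underline z_i$. Let $Q$ be the set of points with the same sum as $\hat x$ that satisfy
\begin{gather*}
x_a=0,\qquad x_0\ge w_0\lambda_0,\\
w_i\ell_i\le x_i\le w_iu_i,\quad\underline z_i\le x_{v_i}\le\bar z_i\qquad\forall i\ge1.
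\end{gather*}
The set $Q$ is compact and convex and contains $\hat x$. At $\hat x$, all lower bounds are tight except that of tank $s$, which has slack $\Delta$. So the lower bounds and the sum alone imply
\begin{equation}\label{eq:peak}
x_0\le w_0\lambda_0+\Delta=w_0\bar\lambda.
\end{equation}

We show that $T_SQ\subseteq Q$ for each $S$ in \eqref{eq:nbhd}, so that damped updates also preserve $Q$. Since $R_a=0$, node $a$ plays no role, and $T_{\{a,0\}}$ is the identity on $Q$.

For $S=\{v_i,i\}$ or $\{a,v_i,i\}$, the pair $(w_iu_i,\bar z_i)$ is the response of nodes $i$ and $v_i$ to the price $\max\pi^{-1}(u_i)$. By \eqref{eq:free}, the pair $(w_i\ell_i,\underline z_i)$ is their response to $\max\pi^{-1}(\ell_i)$ if $\ell_i\le\lambda_0$, and to $\min\pi^{-1}(\ell_i)$ otherwise. Both pairs are therefore fixed, and the bounds persist because $T_S$ preserves order.

For $S=\{a,0,v_1,\dots,v_{q+1}\}$, the lower bounds on $S$ are the response to the price $\max\pi^{-1}(\lambda_0)$, so they persist. Then \eqref{eq:peak} holds after the update, and its price $\theta$ has $\pi(\theta)\le\bar\lambda$. All valves above $\bar\lambda$ are thus empty, and \eqref{eq:free} gives $x_{v_i}\le\bar z_i$.

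\subsubsection{Fixed points}
Let $x\in Q$ be fixed by all these maps. Then $x_{v_i}=R^{(r)}_{v_i}(\theta)=R^{(r)}_{v_i}(\theta_i)$ for prices with $\pi(\theta)=x_0/w_0$ and $\pi(\theta_i)=x_i/w_i$. Hence no valve of leg $i$ lies strictly between the heights of tanks $0$ and $i$.

Tank $0$ has height at most $\bar\lambda<\beta'$, and leg $s$ has a valve at $\beta'$. So tank $s$ is at $\beta'$. Conservation now gives
\[
\sum_{i=0}^j(x_i-w_i\beta)=-\sum_{i\ge1}(x_{v_i}-\underline z_i)\in[-\eta,0].
\]
On the left, the terms with $i\ge1$ are non-positive. If tank $0$ were above $\beta$, the valves at $\beta$ would force these terms to vanish, and the sum would be positive. So all terms are non-positive. The tanks therefore differ from $X^r$ by at most $\eta$ in total, and $\|x-X^r\|\le2\eta$.

\subsubsection{A uniform duration}
By Lemma \ref{lem:length}, all sequences of updates from $\hat x$ have movement at most some constant $D$. Among $N$ disjoint epochs, one has movement at most $D/N$. Let $x$ be the point at its start. For each $S$ in \eqref{eq:nbhd}, the epoch applies an update on $S$ at some point $x'$, with $\|x'-x\|\le D/N$ and $\tilde\gamma\|T_Sx'-x'\|\le D/N$. By Lemma \ref{lem:stable}(i),
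\[
\max_S\|T_Sx-x\|\le(2+1/\tilde\gamma)D/N.
\]
The left side is a continuous function on the compact set $Q$ that vanishes only at common fixed points. Hence, for a sufficiently large $N=N_r$ that does not depend on the sequence, $x$ is within $\eta$ of a common fixed point in $Q$. All later points stay within $\eta$ of it by Lemma \ref{lem:stable}(i), and so within $3\eta$ of $X^r$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsubsection{Proof of (i)}
Fix $K<\infty$. Each $F_i'$ is strictly increasing. So there is a continuous non-decreasing $R_i$ with $R_i(F_i'(\xi))=\xi$ for $\xi=x_i^\star$ and for the finitely many values $\xi$ that \eqref{eq:sub} assigns to node $i$ in the first $K$ iterations. These iterations are updates of $R$, and all $F_i'(x_i^\star)$ are equal. Apply Lemma \ref{lem:length} with $\bar x=x^\star$ and let $K\to\infty$.

\subsubsection{Proof of (ii)}
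Let the leaves of the star be $1,\dots,d$, where $d=n-1\ge3$. For small $\kappa>0$, let $R_i(\theta)=\kappa^{-i}\theta$ for $i<d$. Let $R_d(\theta)$ be $\kappa^{-d}\theta$ for $\theta\ge0$ and $\theta$ for $\theta\le0$. On either side of zero, the leaves are tanks whose height is their price and whose widths differ by factors of at least $1/\kappa$. Start from $e_1-e_d$, which is at distance $2$ from the optimum $0$.

We first ignore the center. A \emph{transfer} moves an amount from one leaf to another so that the giver ends no lower than the receiver. The \emph{flow} of a sequence of transfers is the sum of the amounts. By (S1), every stage can be carried out by transfers with flow $\Delta\ge|X_0^r-X_0^{r-1}|$. So Lemma \ref{lem:sweep}, applied with no initial valves, gives lower bounds on flows.

Suppose that the state is $u(e_i-e_l)$ with $u>0$. Let $A$ be a set of \emph{helper} leaves narrower than $i$, and let $i'$ be wider than $i$, both on the positive side, with $l\notin A\cup\{i'\}$. We move the surplus to $i'$ as follows. Transfer from $i$ until $A\cup\{i\}$ has a common height $\alpha$. Order these tanks by increasing width and sweep them down to $3\kappa\alpha$ with partner $i'$, which is allowed because $i'$ ends at height at most $2\kappa\alpha$. Then transfer what they still hold to $l$. The new state is $(1-3\kappa)u(e_{i'}-e_l)$. With $\vartheta=1-\kappa$, the flow is at least $(2^{|A|}-O(\kappa))u$. The deficit can be moved in the same way, using the widths on the negative side. Now perform these moves.
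\begin{enumerate}
\item Move the surplus along $1,2,\dots,d-1$, with the earlier leaves of this list as helpers.
\item Move the deficit along $d,1,\dots,d-2$, with the earlier leaves of this list as helpers.
\item Move the surplus from $d-1$ to $d$, and then the deficit from $d-2$ to $d-1$, both with helpers $1,\dots,d-3$.
\item Transfer to $d-1$ until $1,\dots,d-1$ have a common height $\alpha<0$. Sweep them up to $\kappa\alpha$ with partner $d$, whose height stays positive.
\end{enumerate}
Up to $O(\kappa)$, the total flow is at least
\[
2(2^{d-2}-1)+2\cdot2^{d-3}+2^{d-2}=2^d-2.
\]

Fix $\kappa$ and this finite list of transfers. Give the center the response $\omega\theta$ and initial content $0$, and let $\omega\to0$. Prices stay in their initial range, so selecting a leaf moves only $O(\omega)$. To imitate a transfer of $\Delta$ from $i$ to $l$, select $i$ and $l$ alternately. By Lemma \ref{lem:length}, this process converges, and in the limit $i$, $l$ and the center have the same price. If it starts within $o(1)$ of the intended state, then $i$ loses at least $\Delta-o(1)$ in the limit. We can therefore stop when $i$ has lost and $l$ has gained $\Delta+o(1)$. Each update involves one leaf and the center, so the movement is at least $4\Delta-o(1)$.

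By induction over the list, the ratio of movement to initial distance is at least $2(2^d-2)-O(\kappa)-o(1)$, and $2(2^d-2)=2^n-4$. Choose $\kappa$ and then $\omega$ small. Lemma \ref{lem:stable}(ii)--(iii), applied to these finitely many updates and to the update on $\V$, gives the dispatch instance.

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

\subsubsection{The instance}
Arrange the nodes in four layers $\{1\}$, $\{2,3\}$, $\{4,5\}$, $\{6\}$, and join nodes in equal or consecutive layers. Each closed neighborhood consists of two or three consecutive layers. Write $x_i=(y,z)$, let $b=0$, and give every node the constraints $y^4-1\le0$ and $z^{10}-1\le0$. Let
\[
\varphi(y,z)=40y^2+y^4z^2-y^3z,
\]
and put $f_1=f_6=0$, $f_2=f_4=\varphi(y,z)$ and $f_3=f_5=\varphi(y,-z)$. On $[-1,1]^2$ we have $\varphi_{yy}\ge74$, $\varphi_{zz}=2y^4$ and $|\varphi_{yz}|\le11y^2$, so $\varphi$ is convex there. The barrier term $-c\log(1-y^4)-c\log(1-z^{10})$ is strictly convex. Start from $x_1=(\frac12,0)$, $x_6=(-\frac12,0)$, and $x_i=0$ otherwise. Assumption \ref{asm:prob} holds.

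The minimizer $Z(y)$ of $F_2(y,\cdot)$ is continuous in $y$ and solves
\[
\frac{10cZ^9}{1-Z^{10}}+2y^4Z=y^3.
\]
Thus $Z(y)\sim(10c)^{-1/9}y^{1/3}$ as $y\to0$. Implicit differentiation gives, for some $\mu>0$ and all small $y\ne0$,
\begin{equation}\label{eq:lever}
Z'(y)=\frac{3y^2-8y^3Z}{90cZ^8(1+o(1))+2y^4}\ge\mu|y|^{-2/3}.
\end{equation}

\subsubsection{The dynamics}
Consider states of the form
\begin{gather*}
x_1=(\xi_1,0),\qquad x_2,x_3=(\xi_2,\pm Z(\xi_2)),\\
x_4,x_5=(\xi_3,\pm Z(\xi_3)),\qquad x_6=(\xi_4,0).
\end{gather*}
In such a state, the nodes of layer $t$ have gradient $(\psi_t(\xi_t),0)$, where $\psi_t$ is the derivative of $\min_zF_i(\cdot,z)$. Each $\psi_t$ is an increasing bijection from $(-1,1)$ to $\R$, and
\[
\psi_1(y)=\psi_4(y)=\frac{4cy^3}{1-y^4},\quad\psi_2(y)=\psi_3(y)=80y+O(y^2).
\]
Equalizing the prices $\psi_t(\xi_t)$ over a closed neighborhood, with the total of the first resource unchanged, satisfies the optimality conditions of \eqref{eq:sub}. So this is the DRRA update, and all iterates have the above form.

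The new price lies between the old prices of the layers involved. Hence the prices remain non-increasing from layer $1$ to layer $4$, and their largest absolute value never grows. Since $\xi_1+2\xi_2+2\xi_3+\xi_4=0$, the state is either zero or has $\xi_1>0>\xi_4$. A single update leaves $\xi_1$ or $\xi_4$ unchanged, so the state is never zero. Thus $\delta_k=\max\{\xi_1^k,-\xi_4^k\}>0$ for all $k$.

\subsubsection{The movement}
Suppose that $L_\infty<\infty$. Then the iterates and their bounded prices converge. Consecutive layers have equal prices infinitely often, so the limit is $0$ and $\delta_k\to0$.

From iteration $k$ on, all prices are $O(\delta_k^3)$, and hence $|\xi_2|,|\xi_3|=O(\delta_k^3)$. One of the end nodes still has to move by $\delta_k$, and it exchanges resource only with the middle layers. The total variations of $\xi_2$ and $\xi_3$ after iteration $k$ therefore add up to at least $\delta_k/2$. By \eqref{eq:lever}, for large $k$, those of $Z(\xi_2)$ and $Z(\xi_3)$ add up to at least a fixed positive multiple of $\delta_k^{-2}\delta_k=1/\delta_k$. This tends to infinity, which contradicts $L_\infty<\infty$.

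\end{document}
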